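# Not-All-Equal 3-SAT without short cycles: always satisfiable with five appearances, hard with seven

Claude

*Autonomous unpublished manuscript*

## Abstract

Darmann, Döcker and Dorn proved that Positive Not-All-Equal 3-Sat is NP-complete for linear formulas that are unions of four partitions of the variable set. Linearity forbids only the shortest cycles. We determine, for every number $k\neq6$ of partitions, whether hardness survives when all short cycles are forbidden.

1. There is a constant $g_0$ such that every instance of Not-All-Equal 3-Sat with girth at least $g_0$ and at most five appearances per variable is nae-satisfiable. Negations are allowed, and no partition structure is needed.
2. For all fixed $k\ge7$ and $g$, the problem is NP-complete for positive formulas of girth at least $g$ that are given as unions of $k$ partitions.

In particular, all 3-uniform hypergraphs of maximum degree five and sufficiently large girth are bicolorable. The constant $g_0$ is not explicit, and the case $k=6$ remains open.

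The first statement comes from a theorem for all clause sizes $r\ge3$. If $(d-1)(r-1)<(2^{r-1}-1)^2$ and reconstruction is impossible for the not-all-equal broadcast process on the tree of variable degree $d$, then every formula with at most $d$ appearances per variable and sufficiently large girth is nae-satisfiable.

## 1 Introduction

In Not-All-Equal 3-Sat (NAE-3-Sat), every clause consists of three literals over distinct variables, and a truth assignment has to give each clause a true and a false literal. The problem is NP-complete [18], even without negations, and in that case it is the problem of bicoloring a 3-uniform hypergraph.

Very restricted instances are already hard. Darmann and Döcker [3] established NP-completeness for positive formulas that have four appearances per variable and are *linear*, meaning that no two clauses have two common variables. Darmann, Döcker and Dorn [4] added the requirement that the clauses form $k$ partitions of the variable set. They showed that this problem is NP-complete for every $k\ge4$ and has only yes-instances for $k\le3$.

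Linearity is the first of a sequence of restrictions. The *girth* of a formula is the least number of clauses on a cycle of its incidence graph, so linear formulas are those of girth at least 3. For an example, take the twelve lines of the affine plane of order 3 as clauses. They form four partitions of nine variables and are not nae-satisfiable [4, Prop. 3.1]. Any three non-collinear points lie on a cycle with three clauses, and the gadgets in [4] are similarly rich in short cycles. This raises the question of whether four appearances cause the hardness by themselves, or only together with short cycles.

Earlier results on large girth do not reach such small parameters. General reductions preserve hardness at large girth once the degree bound is large enough [5, 14]. Colorability theorems based on the local lemma, such as [6, 11], need large clauses or many colors. More is known about *random* formulas; for example, random 7-regular 3-uniform hypergraphs are not bicolorable [2]. However, satisfiability of a random formula does not by itself say anything about the worst formula of large girth.

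**Our contribution.** We prove that the hardness for four and for five appearances depends on short cycles: beyond a constant girth, *every* instance is a yes-instance. For seven or more partitions, NP-completeness persists at every girth. The threshold $k=4$ of [4] thus moves to either 6 or 7.

The main work lies in the satisfiability statement. We derive it from a general result (Theorem 3.10), which turns non-reconstruction on an infinite tree into a worst-case statement about finite formulas. The reconstruction threshold is the predicted limit of local sampling for random formulas [13], and its relation to local rules on trees is discussed in [15]. Our proof has two parts.

First, we show that local rules can approximate a uniformly random solution on the tree. We gradually raise a penalty on violated clauses and follow the local rules of optimal free energy. Their limits are Gibbs measures. An isolation lemma shows that these limits cannot leave the desired measure. Second, we show that on a formula of large girth, all remaining errors can be repaired simultaneously.

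Several ingredients are known. The monotonicity of free energy under resampling goes back to Holley [9] and was used on trees by Shriver [19]. The spectral bound for local rules is a variant of one by Backhausz, Szegedy and Virág [1]. The levels in Section 3.3 are those of the whitening procedure (see [17]), and the non-reconstruction calculation for 3-clauses follows Gu and Polyanskiy [8]. On the hardness side, we count locally optimal solutions as in [10] and obtain a gadget from a minimal no-instance as in [12].

Section 2 introduces the notation and two properties of local rules. Section 3 contains the main results, and Section 4 treats prescribed negations and clauses of size 2. Section 5 lists open questions.

## 2 Preliminaries

Truth values are $+1$ and $-1$. The *incidence graph* of a formula has the variables and clauses as its *nodes*, with an edge $(v,c)$ whenever $v$ appears in $c$. This edge has sign $s_{vc}=-1$ if the appearance is negated and $s_{vc}=1$ otherwise. Distances refer to the incidence graph, while the *length* of a cycle is its number of clauses.

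Under an assignment $\sigma$, the *pattern* of a clause $c$ is the tuple $(s_{vc}\sigma_v)_{v\in c}$. The clause is *violated* if its pattern is constant, and *nae-satisfied* otherwise. A variable *supports* $c$ if its entry in the pattern differs from all other entries. A clause of size at least 3 has at most one supporter.

*Switching* a clause negates the signs of its edges. Switching a variable negates the signs of its edges as well as its value. Neither operation affects which clauses are violated.

### 2.1 Problem statements

Following [4], we call a formula *positive* if all signs are $1$. It is *$k$-disjoint* if its clauses are given in $k$ classes, each containing at most one appearance of every variable. For $g\ge3$ we consider the following problem.

> **Positive Girth-$g$ $k$-Disjoint NAE-3-Sat-E$k$**
>
> **Instance.** A set $V$ of variables and $k$ partitions of $V$ into positive 3-clauses that together form a formula of girth at least $g$.
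>
> **Question.** Is the formula nae-satisfiable?

The case $g=3$ is the problem studied in [4].

### 2.2 On reasoning steps: Trees, local rules, and reconstruction

Fix $d\ge2$ and $r\ge3$. Let $\mathbb T$ be the infinite tree whose variable nodes have degree $d$ and whose clause nodes have degree $r$. Automorphisms are required to preserve the two node types.

For an edge $e=(v,c)$, let $\mathbb T_e$ be the component of $\mathbb T-e$ containing $v$. Its *generation $L$* consists of its variables at distance $2L$ from $v$. The *children* of $e$ are the
$$D:=(d-1)(r-1)$$
edges $(u,c')$ with $c'\ni v$, $c'\ne c$ and $u\ne v$. The letter $C$ denotes constants that may change from line to line.

A *process* is an automorphism-invariant random pair $(s,\sigma)$ of signs and values on $\mathbb T$ in which the signs are independent and uniform. A *local rule* additionally gives every node an independent uniform seed in $[0,1]$. It computes $\sigma_v$ measurably from the isomorphism type of the labeled ball of a fixed radius around $v$. A process is *approximable* if it is a limit, on every finite set of coordinates, of processes given by local rules.

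A function or set is *derived* from a process if it depends measurably on $(s,\sigma)$ and commutes with automorphisms. Conditional expectations on large balls approximate a derived object by derived objects of finite radius. The density of a derived set $Z$ of nodes is
$$\operatorname{dens}(Z)=\Pr(v\in Z)+\tfrac dr\Pr(c\in Z).$$
The density of a derived set of edges is $d$ times the probability that it contains a given edge. By the mass-transport principle [16, Ch. 8], densities obey the usual double-counting identities.

For $\beta\in[0,\infty]$, define the process $\mu_\beta$ as follows. Choose all values uniformly, and choose the pattern of each clause with weight $e^{-\beta}$ if it is constant and weight $1$ otherwise. All these choices are independent, and together they determine the signs.

After switching all signs to $1$, the process $\mu_\infty$ on $\mathbb T_e$ is the *broadcast process*. The root value is uniform. Given the value of its top variable, each clause draws its other $r-1$ values uniformly among those that nae-satisfy it. Put
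$$x_L=\mathbb E\big[\mathbb E(\sigma_{\rm root}\mid\text{values in generation }L)^2\big].$$
We say that *reconstruction is impossible* for $(d,r)$ if $x_L\to0$.

We need two properties of approximable processes. The first says that small derived sets are sparse.

**Lemma 2.1.** *There is $C_0=C_0(d,r)$ with the following property. Let $0<\delta\le1$, and let $Z$ be a set of nodes derived from an approximable process with $\operatorname{dens}(Z)\le e^{-C_0/\delta}$. Then the edges induced by $Z$ have density at most $(1+\delta)\operatorname{dens}(Z)$.*

*Proof.* Consider the configuration model for $(d,r)$-biregular graphs with $n$ variables. For small $j/n$, the expected number of sets of $j$ nodes inducing more than $(1+\delta)j$ edges is at most
$$(Cn/j)^j\,2^{dj}\,(Cj/n)^{(1+\delta)j}\le\big(C'(j/n)^\delta\big)^j .$$
If $C_0$ is large, the sum over $1\le j\le2e^{-C_0/\delta}n$ tends to zero. Hence there are graphs without such sets in which, for every fixed radius, all but $o(n)$ balls are trees.

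Suppose first that the process comes from a local rule and that $Z$ has finite radius. Apply the rule to these graphs. By the law of large numbers, the numbers of nodes and of induced edges of $Z$, divided by $n$, converge in probability to the two densities. This proves the inequality whenever $\operatorname{dens}(Z)<2e^{-C_0/\delta}$. The general case follows by approximation. ∎

For a given process, consider the Hilbert space of derived functions $f$ on edges, with $\|f\|^2=\mathbb E f(e)^2$. Define
$$(Bf)(v,c)=\sum_{(u,c')\text{ child of }(v,c)}s_{vc}\,s_{vc'}\,f(u,c').$$
By mass transport, $B$ is bounded, and its adjoint has the transposed kernel.

**Lemma 2.2.** *For every approximable process and every $n\ge1$, we have $\|B^n\|\le CnD^{n/2}$, where $C=C(d,r)$.*

*Proof.* Let $B_0$ be the same operator with all signs equal to $1$, acting on $\ell^2(E(\mathbb T))$. Fix an end of $\mathbb T$. Every path first makes some number $i$ of steps towards this end and then moves away from it. Sorting paths by $i$ writes $B_0^n$ as a sum of at most $2n+2$ nonnegative matrices. The $i$th has row sums at most $CD^{n-i/2}$ and column sums at most $CD^{i/2}$. Thus $\|B_0^n\|\le CnD^{n/2}$.

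By approximation, it suffices to treat a process given by a local rule and a function $f$ of finite radius with $\|f\|=1$. Put $M=(B^n)^*B^n$ and $M_0=(B_0^n)^*B_0^n$. The entry $M^j(e,e')$ equals $M_0^j(e,e')$ times the product of the signs on the path between the clauses of $e$ and $e'$.

If $e$ and $e'$ are far apart, one of these signs is independent of $f(e)$, $f(e')$ and the remaining signs. Therefore only a bounded number of edges $e'$, independent of $j$, contribute to
$$\langle f,M^jf\rangle=\sum_{e'}\mathbb E\big[f(e)M^j(e,e')f(e')\big].$$
Since $M$ is positive semidefinite, Jensen's inequality gives
$$\langle f,Mf\rangle^j\le\langle f,M^jf\rangle\le C_f\|M_0\|^j.$$
Letting $j\to\infty$ yields $\|B^nf\|\le\|B_0^n\|$. ∎

## 3 Computational complexity of Positive Girth-$g$ $k$-Disjoint NAE-3-Sat-E$k$

We first obtain no-instances with seven partitions, and deduce hardness from them in Section 3.1. Sections 3.2 and 3.3 prove the general satisfiability theorem. Section 3.4 applies it to five appearances, and Section 3.5 collects the results.

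**Proposition 3.1.** *For every $g\ge3$, Positive Girth-$g$ 7-Disjoint NAE-3-Sat-E7 has a no-instance.*

*Proof.* Take seven independent uniform partitions of $n$ variables into triples, where $3\mid n$. Give each variable an independent uniform *preferred* value. Call a solution *stable* if every variable that supports no clause has its preferred value. If a solution exists, then one with the most preferred values is stable.

Fix an assignment with $\alpha n$ true variables. If it nae-satisfies a partition, then a fraction $\xi=3\alpha-1$ of the triples contain two true variables. The probability that it nae-satisfies a random partition is
$$3^{n/3}\binom{n/3}{\xi n/3}\Big/\binom n{\alpha n}.$$
Let $H$ be the binary entropy function, with natural logarithms. Up to a polynomial factor, the expected number of solutions with this $\alpha$ is
$$\exp\big(n[\tfrac73(\ln3+H(\xi))-6H(\alpha)]\big).$$
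Since $\xi-\frac12=3(\alpha-\frac12)$, concavity gives $\ln2-H(\xi)\ge3(\ln2-H(\alpha))$. The expression in square brackets is therefore at most $\frac73\ln6-6\ln2<0.022$.

Now condition on the assignment being a solution. In each partition, the supporters form a uniform subset of fixed size of the true variables, together with such a subset of the false variables. The two sizes sum to $n/3$.

Replace these fourteen subsets by independent sampling with the same marginals $p_v$. Each subset then has its prescribed size with probability at least $1/(n+1)$. The average of the $p_v$ is $1/3$, so by convexity the probability that the solution is stable is at most
$$(n+1)^{14}\prod_v\big(1-\tfrac12(1-p_v)^7\big)\le(n+1)^{14}\exp\big(-\tfrac n2(\tfrac23)^7\big).$$
As $\frac12(\frac23)^7>0.029$, the formula is nae-satisfiable with exponentially small probability.

It remains to see that girth at least $g$ has probability $n^{-O(1)}$. Call a cycle *short* if its length is less than $g$. The expected number of short cycles is bounded, so for some $m=m(g)$, at least half of all outcomes have at most $m$ of them.

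In such an outcome, choose an edge $(x,c)$ on a short cycle, and a variable $y$ at distance more than $4g$ from all short cycles. Exchange $x$ and $y$ in the partition containing $c$. This destroys a short cycle. A new short cycle would require either a short path between the two places or an old short cycle through $y$, so none is created. After at most $m$ exchanges, the girth is at least $g$. Each final outcome arises from at most $(7n^2+1)^m$ initial ones, which proves the claim. ∎

### 3.1 Hardness for seven or more partitions

We use two lemmas. The first provides an equality gadget whose terminals are far apart, and the second completes classes to partitions.

**Lemma 3.2.** *Let $k\ge4$ and $g\ge3$. Suppose that some positive $k$-disjoint formula of 3-clauses with girth at least $g$ is not nae-satisfiable. Then there is a positive $k$-disjoint formula $\mathrm{EQ}(x_1,x_2,x_3,x_4)$ of 3-clauses with girth at least $g$ such that*

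1. *$x_i$ does not appear in class $i$,*
2. *every path between two of the $x_i$ contains at least $g$ clauses, and*
3. *an assignment of $x_1,\dots,x_4$ extends to a solution if and only if it is constant.*

*Proof.* Take a minimal unsatisfiable subformula and a clause $\{x,y,z\}$ of it, say in class $i$. Without this clause the formula is nae-satisfiable, and every solution gives $x,y,z$ the same value.

Replace the clause by $\{u,y,z\}$, where $u$ is new. Now $u\ne x$ in every solution, and both possibilities occur because solutions can be complemented. The girth is still at least $g$. Every path from $u$ to $x$ contains at least $g$ clauses, since it corresponds to a cycle of the original formula.

Take four copies of this formula, with the classes permuted so that $i=1,2,3,4$. Identify the four copies of $u$, and call the copies of $x$ by the names $x_1,\dots,x_4$. ∎

**Lemma 3.3.** *Fix $k$ and $g\ge3$. A positive $k$-disjoint formula of 3-clauses with girth at least $g$ can be transformed in polynomial time into an instance of Positive Girth-$g$ $k$-Disjoint NAE-3-Sat-E$k$ that is nae-satisfiable if and only if the given formula is.*

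*Proof.* Call $(v,j)$ a *gap* if $v$ does not appear in class $j$. Greedily assign types in $\{1,\dots,N\}$ to the gaps, so that distinct gaps whose variables have distance at most $2g$ receive distinct types. Here $N$ depends only on $k$ and $g$.

The free product of $N$ cyclic groups $\langle b_i\rangle$ of order 3 is residually finite. It therefore has a finite quotient $\Gamma$ in which no nonempty reduced word of at most $g$ syllables is trivial. By passing to a larger quotient, we may also assume that $b_i\mapsto1$ defines a homomorphism $\pi\colon\Gamma\to\mathbb Z_3$.

Take one copy of the formula for each $\gamma\in\Gamma$, with variables $(v,\gamma)$. For each gap $(v,j)$ of type $i$ and each coset $\gamma\langle b_i\rangle$, add the clause $\{v\}\times\gamma\langle b_i\rangle$ to class $j$. Every class is now a partition.

A solution of the new formula restricts to a solution of the old one. Conversely, let $\sigma$ solve the old formula. Use $\sigma$ on the copies with $\pi(\gamma)=0$ and $-\sigma$ on the others. This nae-satisfies all old and new clauses.

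Finally, consider a cycle of length less than $g$. It must leave a copy, so it contains at least two new clauses. Two consecutive new clauses are joined by a short path within one copy. They belong to distinct gaps and hence have distinct types. Following the cycle thus gives a nonempty reduced word of fewer than $g$ syllables that is trivial in $\Gamma$, a contradiction. ∎

**Theorem 3.4.** *Fix $k\ge4$ and $g\ge3$. If Positive Girth-$g$ $k$-Disjoint NAE-3-Sat-E$k$ has a no-instance, then it is NP-complete. This is the case for all $k\ge7$.*

*Proof.* Deciding nae-satisfiability of a union of four given partitions into positive 3-clauses is NP-complete [4, Thm. 3.4]. In such an instance, replace the appearance of each variable $x$ in partition $i$ by $x_i$, and add a separate copy of $\mathrm{EQ}(x_1,\dots,x_4)$.

The result is $k$-disjoint and equisatisfiable with the given instance. Each of its cycles lies in one gadget or passes through a gadget between two terminals, so its girth is at least $g$. Lemma 3.3 completes the reduction. For $k\ge7$, a no-instance exists by Proposition 3.1 and Lemma 3.3. ∎

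### 3.2 Local rules approximate the broadcast process

Throughout Sections 3.2 and 3.3 we assume that
$$D<(2^{r-1}-1)^2\quad\text{and reconstruction is impossible for }(d,r).\tag{1}$$
The aim of this section is to show that $\mu_\infty$ is approximable.

Fix a sequence of finite $(d,r)$-biregular graphs whose girth tends to infinity, and write $n$ for the number of variables. For $0\le\beta<\infty$, put $\theta=1-e^{-\beta}$ and
$$\Phi(\beta)=\ln2+\tfrac dr\ln(1-\theta2^{1-r}).$$
Choosing values and patterns independently, as in $\mu_\beta$, gives on each of these graphs the distribution
$$P_\beta(s,\sigma)=2^{-dn}\exp\big(-\beta\cdot\#\{\text{violated clauses}\}-n\Phi(\beta)\big).$$
Let $Q_A$ be the distribution of $(s,\sigma)$ obtained by applying a local rule $A$ with uniform random signs. Using relative entropy, define
$$\Delta_A(\beta)=\liminf\frac1n\mathrm{KL}(Q_A\,\|\,P_\beta),\qquad\Delta(\beta)=\inf_A\Delta_A(\beta).$$
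Write $\eta$ for the density of violated clauses. The formula for $P_\beta$ gives
$$\Delta_A(\beta')-\Delta_A(\beta)=\Phi(\beta')-\Phi(\beta)+(\beta'-\beta)\,\eta(A).\tag{2}$$
Thus $\Delta$ is nonnegative and Lipschitz continuous. Independent uniform values show that $\Delta(0)=0$. Note also that $\eta(\mu_\beta)=-\Phi'(\beta)$.

A process is *Gibbs at $\beta$* if the following holds for every finite set of variables. Given the signs and all other values, each assignment of the set has probability proportional to $e^{-\beta m}$, where $m$ counts the violated clauses meeting the set. As all weights are positive, it suffices to check this for single variables [7, Thm. 1.33].

**Lemma 3.5.** *For every finite $\beta\ge0$ there is an approximable process $\nu_\beta$ that is Gibbs at $\beta$ and has the following properties.*

1. *For all $\beta'\ge0$, we have $\Delta(\beta')\le\Delta(\beta)+\Phi(\beta')-\Phi(\beta)+(\beta'-\beta)\eta(\nu_\beta)$.*
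2. *On every ball $S$, the total variation distance between $\nu_\beta$ and $\mu_\beta$ is at most $C_S\sqrt{\Delta(\beta)}$, where $C_S$ does not depend on $\beta$.*

*Proof.* Choose rules $A_j$ with $\Delta_{A_j}(\beta)\to\Delta(\beta)$. By compactness, we may assume that their processes converge to a process $\nu_\beta$. Property 1 follows from (2).

In terms of values and patterns, $P_\beta$ is a product measure, and relative entropy with respect to a product measure is superadditive. Each of the finite graphs contains at least $n/C_S$ disjoint copies of a ball slightly larger than $S$. Hence the relative entropy on one copy is at most $C_S\Delta_{A_j}(\beta)$. Pinsker's inequality gives Property 2.

For the Gibbs property, fix $L\ge2$. Let $\kappa_L(A)$ be the expected relative entropy, with respect to the single-variable Gibbs distribution, of the law of $\sigma_v$ given the signs and the other values within distance $L$.

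Extend $A$ by one step. Using fresh seeds, let $I$ consist of the variables whose seed is smallest among the variables within distance $2L$. Then resample each variable of $I$ from its Gibbs distribution. For fixed $I$, the chain rule shows that $\mathrm{KL}(Q_A\|P_\beta)$ decreases by the conditional relative entropy of $\sigma_I$ given the signs and all other values. By superadditivity and convexity, this is at least $|I|\kappa_L(A)$.

Averaging over $I$ and using convexity once more, we see that the extended rule $A'$ satisfies
$$\Delta_{A'}(\beta)\le\Delta_A(\beta)-c_L\kappa_L(A)$$
with $c_L>0$ independent of $A$. Hence $\kappa_L(A_j)\to0$, and so $\kappa_L(\nu_\beta)=0$ for every $L$. Martingale convergence gives the Gibbs property. ∎

We compare a Gibbs process with $\mu_\beta$ through its *messages*. Let $e=(v,c)$ and $L\ge1$. Cut $\mathbb T_e$ off at generation $L$, and fix the values in that generation to those of the process. Let $a_L(e)$ be half the log-odds of the event $s_{vc}\sigma_v=1$ in the resulting finite Gibbs distribution. Summing over the subtrees gives
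$$a_{L+1}(v,c)=\sum_{c'\ni v,\ c'\ne c}s_{vc}s_{vc'}\,\varphi\big((a_L(u,c'))_{u\in c'\setminus\{v\}}\big),\tag{3}$$
where
$$\varphi(t_1,\dots,t_{r-1})=\frac12\ln\frac{1-\theta\prod_i\frac{1+\tanh t_i}2}{1-\theta\prod_i\frac{1-\tanh t_i}2}.$$
We have $|\varphi|\le\beta/2$ and $\varphi(0)=0$. All partial derivatives of $\varphi$ at $0$ equal $-\lambda$, where
$$\lambda=\frac{\theta}{2^{r-1}-\theta}\le\frac1{2^{r-1}-1}\le\frac13.$$
Moreover,
$$\tanh\varphi(t,0,\dots,0)=-\lambda\tanh t.\tag{4}$$

In the next two lemmas, $\beta$ ranges over a fixed interval $[0,\beta_1]$, and constants may depend on $d$, $r$ and $\beta_1$.

**Lemma 3.6.** *For every process that is Gibbs at $\beta$, the limit $a=\lim_La_L$ exists almost surely and is a fixed point of (3). For all $L$, we have $\mathbb E|a(e)|\le C\,\mathbb E|a_L(e)|$. If $a=0$ almost surely, then the process is $\mu_\beta$.*

*Proof.* Let $\mathcal G_L$ be generated by the signs, the values outside $\mathbb T_e$, and the values in generations $L,L+1,\dots$ of $\mathbb T_e$. By the Gibbs property,
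$$\mathbb E(s_{vc}\sigma_v\mid\mathcal G_L)=\tanh(a_L(e)+w).$$
Here $w$ is the contribution of the clause $c$. It satisfies $|w|\le\beta/2$ and is measurable with respect to every $\mathcal G_L$.

The left-hand side is a reverse martingale, so $a_L(e)$ converges, and Jensen's inequality gives
$$\mathbb E|\tanh(a(e)+w)-\tanh w|\le\mathbb E|\tanh(a_L(e)+w)-\tanh w|.$$
All arguments are bounded, so the claimed inequality follows.

Finally, take a finite subtree that contains all variables of its clauses. Given the signs and the distant values, its distribution is the Gibbs distribution of its own clauses, tilted by the incoming messages. If these tend to zero, the limit is the marginal of $\mu_\beta$. ∎

The following isolation lemma is the central step. It shows that an approximable process cannot sustain messages that are large only on a small set.

**Lemma 3.7.** *There are $\alpha_0,p_0>0$ with the following property. Let $\beta\le\beta_1$, and let $a$ be a fixed point of (3) derived from an approximable process. If $\Pr(|a(e)|>\alpha_0)\le p_0$, then $a=0$ almost surely.*

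*Proof.* Call an edge *large* if $|a(e)|>\alpha_0$, and let $p$ be the probability of this event. We choose the constants in the order $\alpha_0,\ell,\alpha_1,L,\delta,p_0$.

*Step 1: Far from large edges, the messages have little mass.* If no child of $e$ is large, the mean value theorem expresses $a(e)$ as a linear combination of the messages of its children. The coefficients are within $C\alpha_0$ of those of $-\lambda B$. Define an operator $\tilde B$ by using these coefficients at such edges, and the coefficients of $-\lambda B$ at all other edges. Then
$$a=\tilde Ba+f,\qquad\|\tilde B+\lambda B\|\le C\alpha_0,\qquad\|f\|^2\le Cp,$$
where $f$ vanishes on all edges without a large child.

By (1) and Lemma 2.2, some fixed power of $\lambda B$ has norm at most $1/4$. Choose $\alpha_0$ so small that the same power of $\tilde B$ has norm at most $1/2$. Then $\|\tilde B^n\|\le C\rho^n$ for a constant $\rho<1$, and
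$$a=\sum_{n\ge0}\tilde B^nf.$$
In particular, $p=0$ implies $a=0$. It therefore suffices to prove that $p=0$.

Call $e$ *quiet* if none of its proper descendants within $L$ generations is large. At a quiet edge, the terms with $n<L$ vanish. Consequently,
$$\mathbb E\big[a(e)^2\,\mathbf 1_{\{e\text{ quiet}\}}\big]\le C\rho^{2L}p.\tag{5}$$

*Step 2: Two paths cannot produce a large message.* There are $\ell$ and $\alpha_1\in(0,\alpha_0]$ such that the following holds. Let $S$ be a subtree of the tree of descendants of $e$, rooted at $e$, with height at most $\ell$ and at most two leaves. Suppose that for each member of $S$ at depth less than $\ell$, all children outside $S$ have $|a|\le\alpha_1$. Then $e$ is not large.

To see this, first replace the messages of these outside children by zero, and recompute (3) along $S$. Leaves at depth less than $\ell$ now have message zero. By (4), the quantity $|\tanh a|$ shrinks by a factor of at least 3 at every member with exactly one child in $S$.

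At most one member has two children. So there are at least $\ell/2-1$ shrinking steps above it, or else each of its two inputs is zero or has passed through that many shrinking steps. The messages are bounded and (3) is Lipschitz. For large $\ell$, the recomputed message at $e$ is therefore at most $\alpha_0/2$ in absolute value. Restoring the outside messages changes it by at most $C_\ell\alpha_1$, and we choose $\alpha_1$ to make this at most $\alpha_0/2$.

*Step 3: Every large edge is close to a branching node.* Let $L\ge\ell$. *Mark* a variable $v$ if some edge $(v,c)$ is quiet and has $|a(v,c)|>\alpha_1$. By (5), the marked variables have density
$$m\le C\rho^{2L}p/\alpha_1^2.$$
Let $Z$ consist of the marked variables and all nodes within distance $2L+2$ of a large edge. Then $\operatorname{dens}(Z)\le C_Lp$. Repeatedly delete all unmarked nodes of degree at most 1 from the forest induced by $Z$, and let $Z'$ be the set of nodes that are never deleted. Every unmarked node of $Z'$ has degree at least 2 in $Z'$.

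The *branch* of $e=(v,c)$ is the component of $v$ in $Z\cap\mathbb T_e$. It is empty if $v\notin Z$. Call $e$ *live* if its branch is infinite or contains a marked variable.

We claim that $|a(e)|\le\alpha_1$ if $e$ is not live, and use induction on the size of the branch. Suppose that $|a(e)|>\alpha_1$. Since $v$ is unmarked, $e$ is not quiet, so it has a large descendant $e'$ within $L$ generations. The path from $v$ to $e'$ lies in $Z$. Thus the branch of $e'$ is a proper subset of the branch of $e$, and induction gives $|a(e')|\le\alpha_1$. This contradiction proves the claim.

Now let $e$ be large. Starting with $e$, repeatedly add all live children, down to depth $\ell$. By the claim and Step 2, the resulting tree has at least three leaves. Their branches lie in disjoint subtrees, and each contains a path to a marked variable or an infinite ray. The paths connecting the three leaves lie in $Z$, because $e$ is large and $L\ge\ell$.

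No node on these paths and rays is ever deleted. Hence $Z'$ has a node of degree at least 3 within distance $2\ell$ of $e$. If $b$ denotes the density of such nodes, then $p\le C_\ell b$.

*Step 4: There are too few branching nodes.* Suppose that $C_Lp_0\le e^{-C_0/\delta}$, so that Lemma 2.1 applies to $Z'$. Summing degree minus 2 over $Z'$ gives
$$b-2m\le2\delta\operatorname{dens}(Z').$$
It follows that
$$p\le2C_\ell\big(C\rho^{2L}/\alpha_1^2+\delta C_L\big)\,p.$$
Choose $L$ and then $\delta$ so that the right-hand side is at most $p/2$, and finally choose $p_0$ as required above. Then $p=0$. ∎

**Proposition 3.8.** *Under assumption (1), the process $\mu_\infty$ is approximable.*

*Proof.* We first check that $\mathbb E|a_L(e)|\to0$ under $\mu_\beta$ for each finite $\beta$. The distribution of a pattern is a mixture of the uniform distribution on all patterns and the uniform distribution on non-constant patterns. Reveal which of the two each clause uses. Clauses of the first kind transmit no information, and the part connected to the root by clauses of the second kind is a part of the broadcast process. Hence $\mathbb E\tanh^2a_L(e)\le x_L\to0$. Since $a_L$ is uniformly bounded, the assertion follows.

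Now suppose that $\Delta(\beta_0)=0$, and put $\beta_1=\beta_0+1$. By Lemmas 3.6 and 3.7 and Markov's inequality, there is $\varepsilon>0$ such that, for $\beta\le\beta_1$ and any $L$,
$$\mathbb E_{\nu_\beta}|a_L(e)|\le\varepsilon\quad\Longrightarrow\quad\nu_\beta=\mu_\beta.$$
Choose $L$ with $\mathbb E_{\mu_{\beta_0}}|a_L(e)|\le\varepsilon/2$. The function $a_L$ has finite radius, and $a_L$, $\mu_\beta$ and $\Delta$ depend continuously on $\beta$. Property 2 of Lemma 3.5 therefore gives $\nu_\beta=\mu_\beta$ for all $\beta$ in an interval around $\beta_0$.

For these $\beta$, Property 1 and $\eta(\mu_\beta)=-\Phi'(\beta)$ give
$$\Delta(\beta')\le\Delta(\beta)+O((\beta'-\beta)^2).$$
So the Lipschitz function $\Delta$ has derivative zero almost everywhere on the interval, and it vanishes there.

The zero set of $\Delta$ is thus open and closed in $[0,\infty)$, and it contains $0$. Hence $\mu_\beta=\nu_\beta$ is approximable for every finite $\beta$. Letting $\beta\to\infty$ completes the proof. ∎

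### 3.3 The remaining errors can be repaired

A local rule may still violate a small fraction of the clauses. We unassign a set of variables around the errors and show that the resulting subproblem has a solution.

Given an assignment, define *levels* as follows. No variable has level at most $0$. For $t\ge1$, a variable has level at most $t$ if every clause that it supports contains another variable of level at most $t-1$. Its level is the least such $t$, or $\infty$ if there is none.

Fix an integer $K$. Call a variable *bad* if its level exceeds $K$ or it lies in a violated clause. Let $U$ be the smallest set of variables with the following two properties.

- If a clause contains a bad variable, then all its variables belong to $U$.
- If $v\in U$ is not bad and supports a clause, then all variables of that clause with smaller level than $v$ belong to $U$.

Membership in $U$ is determined within a finite radius. Since levels decrease in the second condition, every member of $U$ is within distance $2K+2$ of a bad variable. Let $Z$ consist of $U$ and all clauses meeting $U$, and put $W=4K+2$.

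**Lemma 3.9.** *Suppose that some finite set of clauses cannot be nae-satisfied by changing values in $U$ only. Then its incidence graph has a nonempty subgraph with nodes in $Z$ that has minimum degree at least 2 and no path of $W$ nodes of degree 2.*

*Proof.* Take a minimal such set of clauses. Let $G$ be the incidence graph between these clauses and their variables in $U$.

Each of these clauses meets $U$, and is of one of two kinds. Either it lies entirely in $U$, or its literals outside $U$ all have the same value. In the second case it acts as a *disjunction*, asking for a literal over $U$ with the opposite value. A disjunction contains no bad variable, so the current assignment satisfies it.

Every disjunction has at least two variables in $U$. Indeed, a single one would support the clause, and a variable of smaller level would then belong to $U$ as well. Every variable of $G$ lies in at least two clauses, since otherwise it could be used to satisfy its only clause, contradicting minimality. So $G$ has minimum degree at least 2.

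Suppose that $G$ has a path of $W$ nodes of degree 2. It contains consecutive variables $v_{-K},\dots,v_K$. The clauses between them are disjunctions, as $r\ge3$. By minimality, no value of an inner variable $v_i$ satisfies both of its disjunctions. Hence each of its values satisfies exactly one.

By symmetry, assume that the current value of $v_0$ does not satisfy the clause between $v_0$ and $v_1$. Then $v_1$ supports this clause. Its only other variable in $U$ is $v_0$, so $v_0$ has smaller level than $v_1$. Moreover, $v_1$ does not satisfy the next clause, and the argument repeats.

The levels thus increase strictly from $v_0$ to $v_K$. Then $v_K$ has level greater than $K$ and is bad, although it lies in a disjunction. This is a contradiction. ∎

**Theorem 3.10.** *Let $r\ge3$ and $d\ge2$. Suppose that $(d-1)(r-1)<(2^{r-1}-1)^2$ and that reconstruction is impossible for $(d,r)$. Then there is $g$ such that every formula with $r$ distinct variables per clause, at most $d$ appearances per variable and girth at least $g$ is nae-satisfiable.*

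*Proof.* We choose a local rule for which $Z$ is very small, and then use the local lemma to exclude the subgraphs of Lemma 3.9.

*Choice of the rule.* Under $\mu_\infty$, let $y_t$ be the probability that the root of $\mathbb T_e$ has level greater than $t$ within $\mathbb T_e$. By induction on $t$, its value is then determined by the signs and generation $t$. So $y_t\le x_t\to0$.

If a variable supports a clause, the other variables of that clause do not support it. Their levels depend only on the subtrees behind them, which have independent patterns. Hence both $y_{t+1}$ and the probability that a variable of $\mathbb T$ has level greater than $t+1$ are at most $dy_t^2$. These probabilities therefore decay doubly exponentially.

By Proposition 3.8, for every large $K$ there is a local rule under which a variable is bad with probability at most $e^{-K^2}$. For this rule, $\operatorname{dens}(Z)\le C^Ke^{-K^2}$. Fix $K$ and the rule so that Lemma 2.1 applies to all derived subsets of $Z$ with $\delta=1/(9W)$. Let $R$ be a radius within which the signs and seeds determine membership in $Z$.

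*There is no obstruction on the tree.* Call a set of nodes of $\mathbb T$ *thick* if it induces a forest with minimum degree at least 2 and no path of $2W$ nodes of degree 2. The union $Y$ of all thick subsets of $Z$ is thick and derived. Charge its nodes of degree 2 to the nodes of higher degree at the ends of their paths. This shows that the edges induced by $Y$ have density at least
$$\Big(1+\frac1{2+6W}\Big)\operatorname{dens}(Y).$$
By Lemma 2.1, the set $Y$ is almost surely empty.

*Finite pieces of obstructions are very unlikely.* Fix an oriented edge, and consider the half-tree that it enters, rooted at its head. A *bush of depth $t$* is a subtree of this half-tree with the same root and all nodes in $Z$, such that

- every node at depth less than $t$ has a child in the bush, and
- no descending path has $W$ consecutive nodes with exactly one child each.

Let $q_t$ be the probability that such a bush exists, maximized over the two orientations. If bushes of every depth exist, then so does an infinite one, by König's lemma. Its part starting at the first branching node is thick. Hence $q_t\to0$.

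Put $j=W+R+1$. A bush of depth $t+j$ branches at depth less than $W$. It therefore contains two bushes of depth $t$, rooted at depth $j$, whose half-trees have distance more than $2R+2$. For any fixed pair of such roots, the two existence events are independent. Consequently,
$$q_{t+j}\le(d+r)^{2j}q_t^2.$$
Since $q_t\to0$ and $j$ is fixed, $q_t$ decays doubly exponentially in $t$.

*Passing to a finite formula.* Let a formula of large girth be given. Attach infinite trees to its incidence graph so that all variables have degree $d$ and all clauses have degree $r$. Switch every node independently with probability $1/2$, draw independent seeds, and apply the rule. On every ball that is a tree, the switched signs are independent and uniform.

For each oriented edge of the given formula, consider the event that it enters a bush of depth $t$. If the girth exceeds $2(t+R+2)$, this event has probability at most $q_t$. It depends only on the switches and seeds within distance $t+R+2$, so it is mutually independent of all but at most $C^{t+R}$ of the other events.

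Choose $t$ with $e\,q_t(C^{t+R}+1)\le1$. By the Lovász local lemma [6], some outcome avoids all these events. A subgraph as in Lemma 3.9 would contain a bush of depth $t$, so in this outcome the formula has no such subgraph. Thus the switched formula is nae-satisfiable, and so is the original one. ∎

### 3.4 Instances of large girth with five appearances are yes-instances

It remains to verify the assumptions for $(d,r)=(5,3)$. The following lemma is a special case of the results in [8]. We include the calculation.

**Lemma 3.11.** *Reconstruction is impossible for $(d,r)=(5,3)$.*

*Proof.* All posterior means below have symmetric distributions. If $m$ is the posterior mean of a uniform value $b\in\{\pm1\}$, then the law of the observation given $b$ has density $1+bm$ with respect to its unconditional law.

Consider one clause with top value $b$. Let $m_1,m_2$ be the posterior means of its two lower variables, each computed from generation $L$ of its own subtree. With respect to the product of the unconditional laws, the observations given $b$ have density
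$$\tfrac13\big(3-m_1m_2-b(m_1+m_2)\big).$$
The posterior mean of $b$ is therefore $u=-(m_1+m_2)/(3-m_1m_2)$. Put $X=m_1^2$ and $Y=m_2^2$, and average over the signs of $m_1$ and $m_2$. With expectations on the right taken under the product law, we obtain
$$\mathbb Eu^2=\mathbb E\,\frac{3(X+Y)+2XY}{3(9-XY)}\le\mathbb E\,\frac{X+Y+XY}9=\frac{2x_L+x_L^2}9.$$
The pointwise inequality is equivalent to $XY(3-X-Y-XY)\ge0$.

Next, combine two conditionally independent observations of one variable, with posterior means $u_1,u_2$. The new posterior mean is $(u_1+u_2)/(1+u_1u_2)$, and the joint density is $1+u_1u_2$. With $X=u_1^2$ and $Y=u_2^2$, its second moment is
$$\mathbb E\,\frac{X+Y-2XY}{1-XY}\le\mathbb E(X+Y-XY).$$
Here the fraction is read as $1$ when $X=Y=1$, and the inequality is equivalent to $XY(1-X)(1-Y)\ge0$. Combining four clauses gives
$$x_{L+1}\le F(x_L),\qquad F(x)=1-\Big(1-\frac{2x+x^2}9\Big)^4.$$
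For $0<x\le1$, the binomial series yields
$$1-(1-x)^{1/4}\ge\frac x4+\frac{3x^2}{32}=\frac{2x+x^2}9+\frac{x(8-5x)}{288}>\frac{2x+x^2}9.$$
Thus $F(x)<x$ on $(0,1]$. Since $F$ is continuous and $F(0)=0$, we conclude that $x_L\to0$. ∎

As $(5-1)(3-1)=8<9$, Theorem 3.10 applies.

**Theorem 3.12.** *There is a constant $g_0\ge3$ such that every instance of NAE-3-Sat with girth at least $g_0$ and at most five appearances per variable is nae-satisfiable.*

### 3.5 Summary: The number of partitions needed at large girth

Theorems 3.4 and 3.12 give the following classification.

**Theorem 3.13.** *Positive Girth-$g$ $k$-Disjoint NAE-3-Sat-E$k$*

- *is NP-complete for all fixed $k\ge7$ and $g\ge3$;*
- *has only yes-instances for $k\le5$ and $g\ge g_0$.*

*For $k=6$, either it is NP-complete for every $g\ge3$, or it has only yes-instances for all sufficiently large $g$.*

Reading positive clauses as hyperedges, we obtain the corresponding result on colorings.

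**Corollary 3.14.** *Every 3-uniform hypergraph with maximum degree at most 5 and girth at least $g_0$ is bicolorable. For fixed $k\ge7$ and $g\ge3$, bicolorability is NP-complete for 3-uniform hypergraphs of girth at least $g$ that are given as unions of $k$ perfect matchings.*

## 4 Additional results: Prescribed negations, clauses of size 2 and 3

Two further variants are proved NP-complete for linear formulas in [4, Thms. 4.1 and 4.3]. Both behave differently at large girth.

### 4.1 Each variable appears $p$ times unnegated and $q$ times negated

For linear formulas, hardness starts at $p+q=4$.

**Corollary 4.1.** *Fix $p,q\ge0$ and $g\ge3$. Consider NAE-3-Sat on formulas of girth at least $g$ in which every variable has exactly $p$ unnegated and $q$ negated appearances. This problem is NP-complete if $p+q\ge7$. It has only yes-instances if $p+q\le5$ and $g\ge g_0$.*

*Proof.* For hardness, use Theorem 3.4 with $k=p+q$. As in [4], negate all literals in $q$ of the partitions. This switches clauses and therefore preserves both the solutions and the girth. The second statement is contained in Theorem 3.12. ∎

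### 4.2 Instances with clauses of size 2 and 3

For linear formulas, one partition into pairs and two partitions into triples suffice for hardness. This also depends on short cycles.

**Corollary 4.2.** *Every formula of 2-clauses and 3-clauses with girth at least $2g_0$, in which each variable appears in at most one 2-clause and at most two 3-clauses, is nae-satisfiable.*

*Proof.* Use each 2-clause to replace one of its variables by a literal of the other. By the girth condition, every 3-clause retains three distinct variables. Each remaining variable appears at most four times. Since the 2-clauses are disjoint, they account for at most half of the clauses on any cycle. The new formula thus has girth at least $g_0$, and Theorem 3.12 applies. ∎

## 5 Conclusion

Forbidding all short cycles raises the number of partitions needed for hardness of Positive NAE-3-Sat from four to either six or seven. With at most five appearances, every instance of sufficiently large girth is nae-satisfiable, as a consequence of non-reconstruction on the tree.

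We have not decided the case of six appearances. There $(d-1)(r-1)=10>9$, so Step 1 of Lemma 3.7 fails. However, the repair argument of Section 3.3 only needs local rules with very few bad variables, and these rules need not approximate $\mu_\infty$. We conjecture that such rules exist for six appearances, which would make seven the exact threshold.

Our proof gives no explicit value of $g_0$. By Theorems 3.4 and 3.12, for four partitions there is a single girth at which the problem changes from NP-complete to having only yes-instances. Determining this girth is a second open problem.
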